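# Which Relative Risk Functions Can Be Fitted? A Computational Dichotomy for Proportional Hazards Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Bounded relative risk functions, such as the logistic, have been proposed as replacements for the exponential function of the Cox model. We determine which links can be fitted in polynomial time. The model is assumed correct, the link is smooth and increasing, the linear predictors lie in an interval $[-\delta,\delta]$, and time-dependent covariates or delayed entry are allowed. For exponential and Box–Cox links, every stationary point of the partial likelihood estimates the log hazard ratios with mean squared error $O(p\log n/n)$, for $p$ covariates and $n$ individuals. For every other link the global maximizer does equally well. But unless NP = RP, no polynomial-time estimator of the coefficients is then consistent uniformly over designs, even when $n$ is an arbitrarily high power of $p$. Under the same assumption, the smallest worst-case error attainable in polynomial time for the logistic link has exact order $\delta^6$ for $\delta\le1$, and gradient ascent attains it. The same dividing line holds for simulation from the Beta process posterior, in well-posed designs with $n$ a large power of $p$, although a Bernshteĭn–von Mises theorem holds there for all links. With fixed covariates, right censoring only, and a positive fraction of the cohort at risk throughout, every link can be fitted in polynomial time.

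*Key words:* Bernshteĭn–von Mises theorem, Beta processes, Box–Cox links, hazard regression, NP-hardness, partial likelihood

## 1. Introduction and summary

Suppose that $n$ individuals with $p$-dimensional covariates $x_i(t)$ have hazard rates
$$\alpha_i(t)=\alpha(t)\,r(x_i(t)^{\rm t}\gamma)\qquad\text{for } i=1,\dots,n,\tag{1}$$
where the baseline $\alpha$ is unknown and the link $r$ is given. Cox (1972) took $r(w)=e^w$. The log-partial likelihood is then concave, which makes it easy to maximize and easy to analyse (Andersen & Gill, 1982; Hjort & Pollard, 1993).

De Blasi & Hjort (2007) derived from a cumulative damage model that $r$ should often be bounded. For the logistic link $r(w)=e^w/(1+e^w)$ they found the posterior under a Beta process prior, built a sampler for it, and gave a Bernshteĭn–von Mises theorem. They expected other links, and time-dependent covariates, to bring no serious new difficulty. Concavity is lost for these links, however. The theory of Prentice & Self (1983) describes the partial likelihood near the true parameter, for fixed $p$, and does not say whether an optimizer or a sampler can get there.

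Experience with generalized linear models suggests that it can. Fitting a single sigmoid to arbitrary data is NP-hard (Šíma, 2002), but when the model is correct, any increasing Lipschitz link can be fitted in polynomial time (Auer *et al.*, 1996; Kakade *et al.*, 2011). We show that the unknown baseline in (1) changes this. The deciding quantity is
$$g=r/r'.$$
The links with affine $g$ are the exponential ones and the powers $(1+bw/a)^{1/b}$, which include the linear excess relative risk model. This Box–Cox family was introduced for binary data by Guerrero & Johnson (1982), and Moolgavkar & Venzon (1987) recommended it for its invariance under recoding of binary covariates.

Our main result is that, if NP ≠ RP, *these are exactly the smooth increasing links for which (1) can be fitted in polynomial time in all designs with bounded predictors*. The designs may have time-dependent covariates or delayed entry. The hypothesis NP ≠ RP says that satisfiability has no randomized polynomial-time algorithm. Among analytic links with $r,r'>0$ on the whole line, the result singles out Cox's.

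Section 2 sets out the assumptions. In section 3 we show that all stationary points of the partial likelihood have mean squared error at most of order
$$\delta^6\max_{|w|\le\delta}g''(w)^2+\frac{p\log n}{n},\tag{2}$$
while the global maximizer incurs only the second term. Section 4 gives an algorithm for an arbitrary link, with cost exponential only in a measure of the dependence between covariates and time. It runs in polynomial time in the right-censored setting of De Blasi and Hjort. In section 5 we prove hardness for every link outside the Box–Cox family. When $g''(0)\ne0$, as for the logistic link, the order $\delta^6$ in (2) cannot be improved by any polynomial-time estimator.

Section 6 treats the posterior. Approximately normal or locally log-concave posteriors can be sampled quickly from a good starting point (Belloni & Chernozhukov, 2009; Altmeyer, 2022; Nickl & Wang, 2024). Bandeira *et al.* (2023) constructed regression models in which Markov chains with small steps fail from a bad one. For the logistic link we find randomized trials in which the posterior is asymptotically normal in total variation, and yet no polynomial-time algorithm of any kind can sample from it, unless NP = RP. Section 7 has concluding remarks, and two technical lemmas are proved in the appendix.

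## 2. The model and the links

### 2.1. Data and assumptions

The link is three times continuously differentiable on $[-1,1]$, with $0<r\le1$ and $r'>0$. Any longer range is covered by rescaling the argument of $r$, and a constant factor is absorbed by $\alpha$. Write $u=\log r$, so that $g=1/u'$. Positive constants $c$ and $C$ may change from line to line, and depend only on $r$ unless we say otherwise.

Individuals are observed during $[0,1]$. Each has at most one event, with intensity $Y_i(t)\alpha(t)r(x_i(t)^{\rm t}\gamma^*)$, and there are no ties. The at-risk indicators $Y_i$ and the covariates are predictable. For a given $\delta\in(0,1]$ we assume
$$n\ge\max(p,2),\qquad \|\gamma^*\|_\infty\le1,\qquad \|x_i(t)\|_1\le n,\qquad |x_i(t)^{\rm t}\gamma^*|\le\delta .$$

At the $k$th event, let $\mathcal R_k$ be the risk set, $n_k$ its size, $x_{kj}$ the covariate of its member $j$, and $j_k$ the individual who fails. Given the history just before this event, $j_k=j$ with probability $P_{kj}(\gamma^*)$, where
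$$P_{kj}(\gamma)=\frac{r(x_{kj}^{\rm t}\gamma)}{\sum_{i\in\mathcal R_k}r(x_{ki}^{\rm t}\gamma)}\tag{3}$$
(Brémaud, 1981, Ch. II). The log-partial likelihood is $\ell_n(\gamma)=\sum_k\log P_{kj_k}(\gamma)$. Estimators take values in the polytope
$$\Gamma=\{\gamma\in[-1,1]^p:\ |x_{kj}^{\rm t}\gamma|\le\delta\text{ for all }k\text{ and }j\in\mathcal R_k\},$$
which contains $0$ and $\gamma^*$. It is the whole cube when $\|x_i(t)\|_1\le\delta$.

Let $\operatorname{ave}_k$ and $\operatorname{var}_k$ denote the mean and variance under the uniform distribution on $\mathcal R_k$. Our loss is
$$Q_n(\gamma)=n^{-1}\sum_k\operatorname{var}_k(d),\qquad d_{kj}=u(x_{kj}^{\rm t}\gamma^*)-u(x_{kj}^{\rm t}\gamma).$$
Its $k$th term is half the mean squared error of the log hazard ratio between two random members of $\mathcal R_k$. We shall often use that a variance taken with weights between $c/n_k$ and $C/n_k$, such as (3), is within constant factors of $\operatorname{var}_k$. The Euclidean norm is written $|\cdot|$.

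### 2.2. Box–Cox links

We call $r$ a *Box–Cox link* on $[-\delta,\delta]$ if $g(w)=a+bw$ there. This means that $r$ is proportional to $(1+bw/a)^{1/b}$, or to $e^{w/a}$ when $b=0$. If $r$ is analytic with $r,r'>0$ on the whole line, the identity $g(w)=a+bw$ extends to all $w$, and positivity forces $b=0$. The logistic link has $g(w)=1+e^w$, so $g''(0)=1$. The probit link has $g''(0)=g(0)>0$.

### 2.3. Polynomial time

Algorithms may be randomized. They read the data, and report their output, to polynomially many digits. For the positive results we assume that $r$ and its first two derivatives can be evaluated in polynomial time. We argue as though arithmetic, projection on $\Gamma$ and diagonalization were exact. All quantities are polynomially bounded, and the guarantees for our iterations come from adding one-step inequalities, so sufficiently small inverse polynomial errors do no harm.

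## 3. The partial likelihood and its stationary points

All the stochastic estimates in this section and the next come from one standard martingale bound, proved in the appendix.

**Lemma 1**

*For $\gamma\in[-1,1]^p$, let $f_{kj}(\gamma)$ be determined by the history just before the $k$th event. Suppose that $|f_{kj}|\le K$ and $|f_{kj}(\gamma)-f_{kj}(\gamma')|\le Kn\|\gamma-\gamma'\|_\infty$. Let $m_k(\gamma)$ and $v_k(\gamma)$ be the conditional mean and variance of $f_{kj_k}(\gamma)$. For each $\eta>0$, with probability at least $1-1/n$,*
$$\Big|\sum_k\{f_{kj_k}(\gamma)-m_k(\gamma)\}\Big|\le\eta\sum_kv_k(\gamma)+C(K,\eta)\,p\log n\qquad\text{for all }\gamma .$$

In each application, $f_{kj}$ is a bounded function of the predictors $w_i=x_{ki}^{\rm t}\gamma$ and $w_i^*=x_{ki}^{\rm t}\gamma^*$ for $i\in\mathcal R_k$, with Lipschitz constant $C$ in the maximum norm. We define it on the whole cube by truncating the $w_i$ to $[-\delta,\delta]$, which changes nothing on $\Gamma$. The index $k$ is dropped within a single risk set.

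**Lemma 2**

*With probability at least $1-1/n$, for all $\gamma\in\Gamma$,*
$$-CnQ_n(\gamma)-Cp\log n\le\ell_n(\gamma)-\ell_n(\gamma^*)\le-cnQ_n(\gamma)+Cp\log n .$$
*In particular, any maximizer of $\ell_n$ over $\Gamma$ has $Q_n\le Cp\log n/n$.*

*Proof.* Let $E^*$ denote the mean under the weights $P_{kj}(\gamma^*)$. Take
$$f_{kj}=\log\{P_{kj}(\gamma)/P_{kj}(\gamma^*)\}=-d_j-\log E^*e^{-d}.$$
Taylor's formula for $t\mapsto\log E^*e^{-td}$ gives $m_k=-\int_0^1(1-t)\operatorname{Var}_t(d)\,{\rm d}t$, where $\operatorname{Var}_t$ uses weights proportional to $P_{kj}(\gamma^*)e^{-td_j}$. Hence both $-m_k$ and $v_k$ are within constant factors of $\operatorname{var}_k(d)$. Apply lemma 1 with a small $\eta$. ∎

There is thus no statistical obstacle for any link. We next bound the error of every stationary point through the directional derivative towards $\gamma^*$, a strategy used for other non-convex criteria by Loh & Wainwright (2015). Call $\gamma\in\Gamma$ *nearly stationary* if
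$$\nabla\ell_n(\gamma)^{\rm t}(\gamma'-\gamma)\le p\qquad\text{for all }\gamma'\in\Gamma .$$
All local maxima over $\Gamma$, and all roots of the score in $\Gamma$, have this property.

**Theorem 1**

*Let $\kappa=\max_{|w|\le\delta}|g''(w)|$. With probability at least $1-1/n$, every nearly stationary point satisfies*
$$Q_n(\gamma)\le C\Big(\kappa^2\delta^6+\frac{p\log n}{n}\Big).$$
*Projected gradient ascent finds such a point within $Cn^4$ steps, from any starting point in $\Gamma$. For Box–Cox links, $\kappa=0$.*

*Proof.* We always have $Q_n\le C\delta^2$. We may therefore assume that $\kappa\delta^2$ is below a small constant, since otherwise the bound is immediate.

Fix $\gamma\in\Gamma$ and a risk set, and put $y_j=(w_j^*-w_j)/g(w_j)$. A change of variable gives
$$d_j=\int_{w_j}^{w_j^*}\frac{{\rm d}w}{g(w)}=\int_0^{y_j}\frac{g(w_j)}{g(w_j+tg(w_j))}\,{\rm d}t .$$
Let $b=g'(0)$. Since $|g'-b|\le\kappa\delta$ on $[-\delta,\delta]$, the reciprocal of the last integrand is $1+bt+O(\kappa\delta^2)$. That reciprocal lies between two positive constants, and so therefore does $1+bt$. As $|y_j|\le C\delta$,
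$$d_j=\psi(y_j)+O(\kappa\delta^3),\qquad\text{where }\psi(y)=\int_0^y\frac{{\rm d}t}{1+bt}.\tag{4}$$

The function $\psi$ is the same for all individuals, and all the $y_j$ lie in one interval on which $c\le\psi'\le C$. Thus $y_i-y_j$ equals $d_i-d_j+O(\kappa\delta^3)$ multiplied by a number in $[c,C]$. Consequently
$$\begin{aligned}(e^{d_i}-e^{d_j})(y_i-y_j)&\ge c(d_i-d_j)^2-C\kappa^2\delta^6,\\ (y_i-y_j)^2&\le C(d_i-d_j)^2+C\kappa^2\delta^6 .\end{aligned}$$

Write $P_j=P_{kj}(\gamma)$ and take $f_{kj}=y_j-\sum_iP_iy_i$. Then $\sum_kf_{kj_k}=\nabla\ell_n(\gamma)^{\rm t}(\gamma^*-\gamma)$. The true probabilities are proportional to $P_je^{d_j}$, so
$$m_k=\frac{\sum_{i,j}P_iP_j(e^{d_i}-e^{d_j})(y_i-y_j)}{2\sum_iP_ie^{d_i}}\ge c\operatorname{var}_k(d)-C\kappa^2\delta^6 ,$$
while $v_k\le C\operatorname{var}_k(d)+C\kappa^2\delta^6$. Lemma 1 with a small $\eta$ yields
$$\nabla\ell_n(\gamma)^{\rm t}(\gamma^*-\gamma)\ge cnQ_n(\gamma)-Cn\kappa^2\delta^6-Cp\log n$$
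throughout $\Gamma$. At a nearly stationary point the left side is at most $p$, which proves the first claim.

The gradient of $\ell_n$ has Lipschitz constant $L=Cn^3$ on $\Gamma$. Let $\gamma^+$ be the projection of $\gamma+\nabla\ell_n(\gamma)/L$ on $\Gamma$. For all $\gamma'\in\Gamma$,
$$\nabla\ell_n(\gamma)^{\rm t}(\gamma'-\gamma^+)\le L(\gamma^+-\gamma)^{\rm t}(\gamma'-\gamma^+).$$
Taking $\gamma'=\gamma$ shows that the step increases $\ell_n$ by at least $L|\gamma^+-\gamma|^2/2$. For general $\gamma'$ we obtain $\nabla\ell_n(\gamma^+)^{\rm t}(\gamma'-\gamma^+)\le4L\sqrt p\,|\gamma^+-\gamma|$. The range of $\ell_n$ has length at most $Cn$, so the shortest of $T$ steps has squared length at most $Cn/(LT)$. Its end point is nearly stationary once $T\ge Cn^4$. ∎

*Remark 1.* For a Box–Cox link, (4) is exact. Interchanging $w$ and $w^*$ in it shows that $Q_n(\gamma)$ is within constant factors of $(\gamma-\gamma^*)^{\rm t}\Sigma_n(\gamma-\gamma^*)$ on all of $\Gamma$, where $\Sigma_n=n^{-1}\sum_k\operatorname{var}_k\{u'(x^{\rm t}\gamma^*)x\}$. Non-singular information at the truth then identifies $\gamma^*$ globally.

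## 4. Arbitrary links when covariates and time are weakly related

Let $\bar x_k=\operatorname{ave}_k(x)$, and define
$$M=I+\sum_k\operatorname{ave}_k(xx^{\rm t}),\qquad B=\sum_k\bar x_k\bar x_k^{\rm t},\qquad D=\operatorname{tr}(M^{-1}B).$$
Since $B\le M$, we have $D\le p$. Apart from the regularizing term $I$, the statistic $D$ is the sum of the squared uncentred canonical correlations between covariates and time. It measures the number of directions in which a change of $\gamma$ can imitate a change of baseline.

The algorithm below searches those directions exhaustively, as in the subspace enumeration of Kolla (2011) and Arora *et al.* (2015). The remaining directions are handled by an iteration like that of Kakade *et al.* (2011).

**Theorem 2**

*For every link and every $\varepsilon\in(0,1]$ there is an estimator, computable in time $(2/\varepsilon)^{CD}$ times a polynomial in $n$, which has $Q_n\le C(\varepsilon+p\log n/n)$ with probability at least $1-2/n$.*

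*Proof.* We use the estimating function
$$U(\gamma)=\sum_k\Big\{\frac{x_{kj_k}}{r(x_{kj_k}^{\rm t}\gamma)}-\frac{\bar x_k}{\operatorname{ave}_k r(x^{\rm t}\gamma)}\Big\}.$$
Put $\Delta=\gamma^*-\gamma$, $z_j=w_j^*-w_j$, $r_j=r(w_j)$ and $r_j^*=r(w_j^*)$, and let a bar denote $\operatorname{ave}_k$. The $k$th term of $U(\gamma)^{\rm t}\Delta$ has conditional mean
$$m_k=\frac{\operatorname{ave}_k\{z(r^*-r)/r\}}{\bar r^*}+\bar z\Big(\frac1{\bar r^*}-\frac1{\bar r}\Big).$$
The first part is at least $c\operatorname{ave}_k(z^2)$, because $r'\ge c$. The second is at most $C|\bar z|\operatorname{ave}_k(z^2)^{1/2}$ in absolute value. Hence $m_k\ge c\operatorname{ave}_k(z^2)-C\bar z^2$, and clearly $v_k\le C\operatorname{ave}_k(z^2)$. By lemma 1 and $|\Delta|^2\le4p$, there are constants $c_1,c_2>0$ such that
$$U(\gamma)^{\rm t}\Delta\ge2c_1\Delta^{\rm t}M\Delta-c_2\Delta^{\rm t}B\Delta-Cp\log n\qquad\text{on }\Gamma .\tag{5}$$

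Let $\mathbf v_1,\dots,\mathbf v_s$ be orthonormal eigenvectors of $M^{-1/2}BM^{-1/2}$ for the eigenvalues exceeding $c_1/c_2$. Then $s\le CD$. If $V$ is the matrix with rows $\mathbf v_i^{\rm t}M^{1/2}$, then $c_2B\le c_1M+c_2V^{\rm t}V$. For $\xi\in\mathbb R^s$ put
$$F_\xi(\gamma)=U(\gamma)+2c_2V^{\rm t}(\xi-V\gamma).$$
Since $2(\xi-V\gamma)^{\rm t}V\Delta\ge|V\Delta|^2-|\xi-V\gamma^*|^2$, inequality (5) gives
$$F_\xi(\gamma)^{\rm t}\Delta\ge c_1\Delta^{\rm t}M\Delta-c_2|\xi-V\gamma^*|^2-Cp\log n .\tag{6}$$

On $\Gamma$ we have $|V\gamma|^2\le\gamma^{\rm t}M\gamma\le2n$. Let $\xi$ run through the points of norm at most $2\sqrt n$ in the cubic lattice of spacing $(\varepsilon n/s)^{1/2}$; if $s=0$, use $U$ alone. A volume comparison shows that there are at most $(C/\varepsilon)^{s/2}$ such points. One of them satisfies $|\xi-V\gamma^*|^2\le\varepsilon n$.

For each $\xi$, start at $\gamma^{(0)}=0$ and let $\gamma^{(i+1)}$ be the projection of $\gamma^{(i)}+n^{-4}F_\xi(\gamma^{(i)})$ on $\Gamma$, for $n^4$ steps. As $\|V\|^2\le1+n^3$, we have $|F_\xi|\le Cn^2$, and therefore
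$$|\gamma^{(i+1)}-\gamma^*|^2\le|\gamma^{(i)}-\gamma^*|^2-2n^{-4}F_\xi(\gamma^{(i)})^{\rm t}(\gamma^*-\gamma^{(i)})+Cn^{-4}.$$
Adding these inequalities shows that some iterate has $F_\xi^{\rm t}\Delta\le Cp$. For the good $\xi$, that iterate has $nQ_n\le C\Delta^{\rm t}M\Delta\le C(\varepsilon n+p\log n)$ by (6).

Return the iterate with the largest $\ell_n$ over all runs. By lemma 2 it satisfies the same bound, with a larger constant. ∎

**Lemma 3**

*If the covariates are fixed and the data are only right censored, then $D\le1+\log(n/\min_kn_k)$.*

*Proof.* Consider the individuals who belong to some risk set, and let $W_j=\sum_{k:j\in\mathcal R_k}n_k^{-1}$. Then $M\ge\sum_jW_jx_jx_j^{\rm t}$. By the Cauchy–Schwarz inequality, $(\beta^{\rm t}\bar x_k)^2\le\beta^{\rm t}M\beta\sum_{j\in\mathcal R_k}n_k^{-2}W_j^{-1}$ for every vector $\beta$. Hence
$$D=\sum_k\bar x_k^{\rm t}M^{-1}\bar x_k\le\sum_jW_j^{-1}\sum_{k:j\in\mathcal R_k}n_k^{-2}\le\sum_j\max_{k:j\in\mathcal R_k}n_k^{-1}.$$
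Number the individuals in order of decreasing exit time. Any risk set containing $j$ then has at least $\max(j,\min_kn_k)$ members, and summing over $j$ gives the bound. ∎

The asymptotic theory of De Blasi & Hjort (2007) assumes fixed covariates, right censoring and a positive fraction at risk at the end of the study. In that setting $D$ is bounded. Theorem 2 with $\varepsilon=1/n$ then attains the rate $p\log n/n$ in polynomial time for every link, with an exponent depending on the link and on that fraction.

## 5. Hardness outside the Box–Cox family

### 5.1. Illustration

Take the logistic link on the whole line, and two groups with covariate values 1 and 2. Their hazard ratio is
$$\frac{r(2\gamma)}{r(\gamma)}=\frac{1+e^{-\gamma}}{1+e^{-2\gamma}} .$$
It equals $6/5$ exactly when $\gamma=\log2$ or $\gamma=\log3$, and its derivative is non-zero at both points. The baseline absorbs the remaining difference between these two explanations. Observing this ratio during some period therefore turns a coefficient into a binary variable. Other periods can impose linear equations on such variables. We now show that the same can be done with every link whose $g$ is not affine.

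### 5.2. The lower bound

A *two-arm trial* divides $[0,1]$ into $m\le4p$ periods of equal length. Each individual is assigned to an arm $a\in\{0,1\}$ by a fair coin, and has covariate $x_l^a$ during period $l$. These vectors are rational, have at most five non-zero entries, and satisfy $\|x_l^a\|_1\le\delta$. Individuals are independent, obey (1), and are censored only at time 1. The baseline is constant on each period and lies between 1 and $1/r(-1)$.

**Theorem 3**

*Suppose that NP ≠ RP and that $r$ is not a Box–Cox link on $[-\delta,\delta]$. There are $\varepsilon,\lambda_0>0$, depending only on $r$ and $\delta$, such that the following holds with $n=p^K$, for every fixed integer $K\ge2$.*

*(a) No polynomial-time estimator $\hat\gamma\in\Gamma$ has $\Pr\{Q_n(\hat\gamma)\le\varepsilon\}\ge2/3$ in all two-arm trials with $p$ large.*

*(b) If $g''(0)\ne0$, one may take $\varepsilon=c\delta^6$ for all $\delta\in(0,1]$.*

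*(c) No polynomial-time procedure finds the sign of a prescribed coefficient with probability at least $2/3$ in all two-arm trials with $p$ large. This remains so for the trials in which $0.4\le|\gamma_j^*|\le1-\lambda_0$ for all $j$ and, with probability at least $1-1/n$,*
$$Q_n(\gamma)\ge\lambda_0p^{-2}|\gamma-\gamma^*|^2\qquad\text{for all }\gamma\in\Gamma .\tag{7}$$

*The same conclusions hold for designs with fixed covariates and delayed entry.*

By lemma 2 and (7), the maximum partial likelihood estimator finds all the signs in (c) with probability tending to one, as soon as $K\ge4$. Part (b) matches theorem 1. For such links, gradient ascent is therefore optimal among all polynomial-time estimators up to a constant factor, in worst-case error as $p\to\infty$.

The first step of the proof is to produce binary variables.

**Lemma 4**

*Let $|v|<\delta$ and $g''(v)\ne0$, and fix $\theta\in[1/2,1)$ with $|v|<\theta\delta$. Put $t_1=1/2$. For every small $h>0$ there are a point $t_0\in[-0.6,-0.4]$ and rationals $\mu_a,\nu_a$ with $|\mu_a|+|\nu_a|\le\delta$, for $a=0,1$, such that*
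$$H(s,t)=u(\mu_1s+\nu_1t)-u(\mu_0s+\nu_0t)$$
*satisfies $H(\theta,t_0)=H(\theta,t_1)$ and, on $[-1,1]^2$,*
$$|H(\theta,t)-H(\theta,t_1)|\ge ch^3|t-t_0||t-t_1|,\qquad|\partial H/\partial s|\le Ch .$$
*The constants depend on $r$ and $v$. If $v=0$ and $\theta=1/2$, every $h\le c\delta$ is small enough.*

*Proof.* Put $v_0=v$, $v_1=v+h$ and
$$G(t)=u(v_1+hg(v_1)t)-u(v_0+hg(v_0)t).$$
With $\Phi(w,z)=g(w)/g(w+zg(w))$ we have $G'(t)=h\{\Phi(v_1,ht)-\Phi(v_0,ht)\}$. Now $\Phi(w,0)=1$ and $\Phi_z(w,0)=-g'(w)$, and the mixed derivative $\Phi_{wz}$ is continuous. Hence $G'(0)=0$ and
$$G''(t)=-h^3\{g''(v)+o(1)\}$$
as $h\to0$, uniformly for $|t|\le1$.

Choose rationals $\mu_a$ and $\nu_a$ within $h^4$ of $v_a/\theta$ and $hg(v_a)$. Then $|\mu_a|+|\nu_a|\le|v|/\theta+Ch\le\delta$ for small $h$. The function $H(\theta,\cdot)$ and its first two derivatives differ from those of $G$ by $O(h^4)$. Thus $h^{-3}\{H(\theta,t)-H(\theta,t_1)\}$ converges in $C^2[-1,1]$ to $-g''(v)(t^2-1/4)/2$.

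For small $h$, this function has a zero $t_0$ near $-1/2$, and its second derivative is bounded away from zero. The remainder formula for linear interpolation at $t_0$ and $t_1$ gives the first inequality. The second holds because $\mu_1-\mu_0$, $\nu_0$ and $\nu_1$ are all $O(h)$. When $v=0$, the only requirement that involves $\delta$ is $Ch\le\delta$. ∎

### 5.3. Proof of theorem 3

We consider Boolean formulae that are conjunctions of $N$ clauses, each a disjunction of three literals, and we use two published results.

* There is an $\eta_0>0$ such that it is NP-hard to distinguish satisfiable formulae from those in which every assignment violates more than $\eta_0N$ clauses (Arora *et al.*, 1998).
* If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every formula that has exactly one, then NP = RP (Valiant & Vazirani, 1986).

The general plan, of feeding simulated data to an estimator and decoding its output, goes back to Pitt & Valiant (1988).

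*The trial attached to a formula.* Since $g$ is not affine, lemma 4 applies at some $v$. Fix an admissible rational $h\le\delta$. For part (b), take $v=0$, $\theta=1/2$ and $h\ge c\delta$. Constants may now depend on $v$.

For a clause whose literals have values $z_1,z_2,z_3\in\{0,1\}$, introduce two new bits $z',z''$ and the equation
$$z_1+z_2+z_3-z'-2z''=1 .\tag{8}$$
It can be solved for $z',z''$ exactly when the clause is true, and the solution is then unique. Give each variable of the formula, and each new bit, a coefficient $\gamma_j$, with $t_0$ coding 0 and $t_1$ coding 1. Add one more coefficient $\gamma_0$. Then $2N<p\le5N+1$.

In this code, (8) reads $\sigma^{\rm t}\gamma=\beta$, where $\sigma$ is an integer vector with $\|\sigma\|_1\le6$. The number $\beta$ satisfies $|\beta|\le6$ and takes one of four values, according to the number of negated literals. A coded assignment that violates (8) has $|\sigma^{\rm t}\gamma-\beta|\ge t_1-t_0\ge0.9$.

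Each clause receives seven periods, so that $m=7N\le4p$. With $\mathbf e_j$ denoting unit vectors, their covariates and target log hazard ratios are as follows.

| Periods | $x_l^0$ | $x_l^1$ | Target $s_l$ |
|---|---|---|---|
| one for $\gamma_0$ | $0$ | $h\mathbf e_0$ | $u(h\theta)-u(0)$ |
| one for each of the five bits $j$ in (8) | $\mu_0\mathbf e_0+\nu_0\mathbf e_j$ | $\mu_1\mathbf e_0+\nu_1\mathbf e_j$ | $H(\theta,t_1)$ |
| one for the equation | $0$ | $h\sigma/6$ | $u(h\beta/6)-u(0)$ |

Let the hazard rate be 1 in arm 0, and $e^{s_l}$ in arm 1 during period $l$. *This law is specified without knowing any solution of the formula.* Define the residuals
$$\phi_l(\gamma)=u((x_l^1)^{\rm t}\gamma)-u((x_l^0)^{\rm t}\gamma)-s_l .$$
If the formula is satisfiable, let $\gamma^*$ code a solution of all the equations (8), with $\gamma_0^*=\theta$. Then every $\phi_l(\gamma^*)$ is zero. So the data obey (1) exactly, with $\alpha=1/r((x_l^0)^{\rm t}\gamma^*)$ on period $l$.

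*Decoding.* For $\gamma$ in the cube, define $\gamma^\sharp$ by $\gamma_0^\sharp=\theta$ and, for $j\ne0$, by $\gamma_j^\sharp=t_1$ if $\gamma_j>0$ and $\gamma_j^\sharp=t_0$ otherwise. Let $Z(\gamma)$ be the number of equations (8) that $\gamma^\sharp$ violates.

Suppose that the seven residuals of a clause are at most $\rho$ in absolute value. The first gives $|\gamma_0-\theta|\le C\rho/h$. For each of the five bits, lemma 4 then gives $|H(\theta,\gamma_j)-H(\theta,t_1)|\le C\rho$, and hence $|\gamma_j-\gamma_j^\sharp|\le C\rho/h^3$. The last residual gives $|\sigma^{\rm t}\gamma-\beta|\le C\rho/h$, so $|\sigma^{\rm t}\gamma^\sharp-\beta|\le C\rho/h^3$. A violated equation therefore forces $\rho\ge ch^3$. Summing over clauses,
$$\sum_l\phi_l(\gamma)^2\ge ch^6\{|\gamma-\gamma^\sharp|^2+Z(\gamma)\}.$$

By binomial tail bounds, each period contains at least $cn/m$ events and each arm has at least $cn$ survivors, except with probability $Cme^{-cn/m}$. This is below $1/n$ for large $p$. On that event, in the satisfiable case, each failure in period $l$ has $\operatorname{var}_k(d)\ge c\phi_l(\gamma)^2$. Thus
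$$Q_n(\gamma)\ge\frac{c_3h^6}{N}\{|\gamma-\gamma^\sharp|^2+Z(\gamma)\}\qquad\text{for all }\gamma\in\Gamma ,\tag{9}$$
for a constant $c_3>0$.

*Simulation.* The hazards $e^{s_l}$ take at most six values, all in a fixed compact subinterval of $(0,\infty)$. We try all $O(n^{12})$ ways of replacing them by multiples of $n^{-2}$. For one of these choices, every hazard is within $n^{-2}$ of the right one, so the law of the sample is within $1/n$ of the right law in total variation. Life lengths with rational piecewise constant hazards can be generated in polynomial time to polynomially many digits, with a further error of at most $1/n$. All procedures are stopped at their polynomial time bound.

*Parts (a) and (b).* Put $\varepsilon=c_3h^6\eta_0$, which is at least $c\delta^6$ in case (b), and suppose that an estimator as in (a) exists. Run it on each simulated sample. Accept the formula if some output decodes to an assignment that violates at most $\eta_0N$ clauses. By (9), a satisfiable formula is accepted with probability at least $2/3-3/n$. A formula in which every assignment violates more than $\eta_0N$ clauses is never accepted. Hence NP = RP.

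*Part (c).* Let the formula have exactly one solution. If $Z(\gamma)=0$, then $\gamma^\sharp=\gamma^*$. Otherwise $Z(\gamma)\ge1\ge|\gamma-\gamma^*|^2/(4p)$. In both cases (9) implies (7), and the bounds on $|\gamma_j^*|$ hold for small $\lambda_0$.

Given a procedure for signs, apply it to $p$ independent simulated samples for each coefficient, and take majorities. For the right choice of hazards, this recovers the solution with probability tending to one. Wrong candidates are discarded by checking the formula. Hence NP = RP.

*Delayed entry.* Assign each individual a period $l$ and an arm $a$ uniformly at random, with the fixed covariate $x_l^a$. Let the individual enter at the start of that period and be censored at its end, and multiply all hazards by $m$. Except with probability $Cme^{-cn/m}$, each of the $2m$ groups has of order $n/m$ entrants, events and survivors. So (9) holds again, and the rest of the proof is unchanged. ∎

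*Remark 2.* The reduction has $D\le p\le5N+1$. The randomized gap exponential time hypothesis states that, for some $\eta_0>0$, the first problem above cannot be solved in time $2^{o(N)}$ (Dinur, 2016; Manurangsi & Raghavendra, 2017). Under it, the same proof rules out a running time of $2^{o(D)}$ times a polynomial, at a small fixed accuracy. The exponential dependence on $D$ in theorem 2 is then unavoidable for every link outside the Box–Cox family.

## 6. Bayesian asymptotics and posterior simulation

In this section $\|x_i(t)\|_1\le\delta$, so that $\Gamma$ is the cube. We follow De Blasi & Hjort (2007) in writing ${\rm d}A_i(t)=r(x_i(t)^{\rm t}\gamma)\,{\rm d}A(t)$ for the cumulative hazards. The prior for $A$ is a Beta process with a fixed continuous mean $A_0$ and a constant concentration $\omega>0$. Independently, $\gamma$ has a density $\pi$ on $\Gamma$ with
$$|\log\pi(\gamma)-\log\pi(\gamma')|\le Cp\|\gamma-\gamma'\|_\infty .$$
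Uniform and truncated standard normal priors qualify. Constants may now depend on the prior.

With $r_{kj}=r(x_{kj}^{\rm t}\gamma)$, the marginal posterior density of $\gamma$ is proportional to
$$\pi(\gamma)\,e^{-\rho_n(\gamma)}\prod_k r_{kj_k}\int_0^1(1-s)^{\omega-1}\prod_{j\in\mathcal R_k\setminus\{j_k\}}(1-r_{kj}s)\,{\rm d}s,\tag{10}$$
where
$$\rho_n(\gamma)=\int_0^1\!\!\int_0^1\Big[1-\prod_i\{1-Y_i(t)r(x_i(t)^{\rm t}\gamma)s\}\Big]\omega s^{-1}(1-s)^{\omega-1}\,{\rm d}s\,{\rm d}A_0(t).$$
For fixed covariates this is their theorem 2, after telescoping the sum in their formula for $\rho_n$. For time-dependent covariates, the posterior we study is (10) with the covariates evaluated at the current time, the extension they propose.

Call the data *well posed* with constant $\lambda\in(0,1]$ if
$$Q_n(\gamma)\ge\lambda|\gamma-\gamma^*|^2\ \text{ on }\Gamma,\qquad\|\gamma^*\|_\infty\le1-\lambda,\qquad\min_kn_k\ge\lambda n .$$
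For Box–Cox links, the first condition is a lower bound on the information matrix, by remark 1. The next lemma is proved in the appendix.

**Lemma 5**

*If $\min_kn_k\ge\lambda n\ge C$, then (10) equals $\pi(\gamma)\exp\{\ell_n(\gamma)+T_n(\gamma)\}$, where*
$$|T_n(\gamma)-T_n(\gamma')|\le C\lambda^{-1}\|\gamma-\gamma'\|_\infty+C\lambda^{-2}n^{-1}.$$

**Theorem 4 (Bernshteĭn–von Mises theorem)**

*Consider any link, and a sequence of designs with $n\to\infty$ and $p/\lambda\le n^{1/12}$, whose data are well posed with probability tending to one. Let $\tilde\gamma\in\Gamma$ be any estimator with $Q_n(\tilde\gamma)=O_P(p\log n/n)$. Put*
$$J=-\nabla^2\ell_n(\tilde\gamma),\qquad\hat\gamma=\tilde\gamma+J^{-1}\nabla\ell_n(\tilde\gamma).$$
*Then the total variation distance between the posterior and $N_p(\hat\gamma,J^{-1})$ tends to zero in probability. So does the posterior probability that $|\gamma-\gamma^*|>n^{-2/5}$.*

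*Proof.* By lemma 2 we may assume that
$$\ell_n(\gamma)-\ell_n(\gamma^*)\le-c\lambda n|\gamma-\gamma^*|^2+Cp\log n\qquad\text{on }\Gamma .\tag{11}$$
Let $\mathcal B$ be the ball of radius $\tau=n^{-2/5}$ about $\gamma^*$. It lies in $\Gamma$, and
$$\lambda n\tau^2\ge n^{1/30}p/\lambda,$$
which is of larger order than $p\log n+\lambda^{-1}$.

Divide (10) by its value at $\gamma^*$. By (11) and lemma 5, the ratio is at most $\exp(-c\lambda n\tau^2)$ on $\Gamma\setminus\mathcal B$, a set of volume at most $2^p$. Since $\ell_n$ has Lipschitz constant $Cn$ in the maximum norm, the ratio is at least $c$ on a cube of side $1/n$ about $\gamma^*$. The posterior probability of $\Gamma\setminus\mathcal B$ is therefore at most $C(2n)^p\exp(-c\lambda n\tau^2)$, which tends to zero.

Third derivatives of $\ell_n$ in unit directions are bounded by $Cn$. For a unit vector $\mathbf e$, adding (11) at the two points $\gamma^*\pm\tau\mathbf e$ gives
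$$\tau^2\,\mathbf e^{\rm t}\nabla^2\ell_n(\gamma^*)\mathbf e\le-2c\lambda n\tau^2+Cp\log n+Cn\tau^3 .$$
As $\tau=o(\lambda)$, it follows that $-\nabla^2\ell_n\ge c\lambda nI$ throughout $\mathcal B$. Also $|\tilde\gamma-\gamma^*|^2=O_P\{p\log n/(\lambda n)\}=o_P(\tau^2)$. We may thus assume that $\tilde\gamma\in\mathcal B$ and $J\ge c\lambda nI$.

Let $q$ be the quadratic Taylor polynomial of $\ell_n$ at $\tilde\gamma$. The normal density in the theorem is proportional to $e^q$. On $\mathcal B$ we have $|\ell_n-q|\le Cn\tau^3\to0$, and $\log\pi+T_n$ varies by $o(1)$. Hence the two distributions, each conditioned on $\mathcal B$, have a density ratio tending uniformly to one.

Finally, (11) shows that $q<q(\gamma^*)$ on the sphere of radius $\tau/2$ about $\gamma^*$. By concavity, the maximizer $\hat\gamma$ of $q$ lies inside that sphere. Since $\operatorname{tr}J^{-1}\le Cp/(\lambda n)=o(\tau^2)$, the normal distribution also gives $\mathcal B$ probability tending to one. ∎

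The posterior is thus asymptotically normal for every link. Whether its centre can be found depends on the link.

**Theorem 5**

*(a) If $r$ is a Box–Cox link on $[-\delta,\delta]$, there is a polynomial-time sampler whose total variation distance from the posterior tends to zero in probability, along every sequence of designs as in theorem 4. The same holds for any link along the sequences on which $D$ is at most a given constant.*

*(b) If $r$ is not a Box–Cox link on $[-\delta,\delta]$ and NP ≠ RP, no polynomial-time sampler is within total variation distance $1/4$ of the posterior, with probability tending to one, along every such sequence of two-arm trials.*

*Proof.* For (a), compute $\tilde\gamma$ by theorem 1, or by theorem 2 with $\varepsilon=1/n$, and draw from $N_p(\hat\gamma,J^{-1})$.

For (b), take the trials of theorem 3(c) with $n=p^{37}$. A fixed fraction of the individuals survive, with probability tending to one. Every sequence of these trials with $p\to\infty$ therefore satisfies the assumptions of theorem 4, with $\lambda=\lambda_0p^{-2}$. A draw from the proposed sampler has the same signs as $\gamma^*$ with probability at least $3/4-o(1)$. This holds along every such sequence, and hence uniformly, which contradicts theorem 3(c). ∎

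## 7. Concluding remarks

*What the lower bound means*

Theorem 3 is a worst-case statement about estimating coefficients as $p$ grows. In its trials the hazard ratios themselves are easy to estimate period by period. What is hard is to find coefficients that explain them. The theorem does not say that typical data sets are hard, and theorems 1 and 2 show that trouble requires both a curved $g$ and a large $D$. We have not tried to optimize the polynomial exponents.

*Separate effects on the frequency and size of shocks*

De Blasi and Hjort also suggest hazards of the form $\alpha(t)\exp(z^{\rm t}\beta)\,r(x^{\rm t}\gamma)$. In section 5.3, let $l$ label strata instead of periods, and let $z$ be the stratum indicator. Taking $\alpha=1$ and $\beta_l=-u((x_l^0)^{\rm t}\gamma^*)$ again gives hazards 1 and $e^{s_l}$, which can be simulated without knowing $\gamma^*$. The argument for theorem 3(c) then shows that the signs of $\gamma$ are hard to find even with fixed covariates, no delayed entry and a known baseline.

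*Matched sets and choice data*

The proofs of theorems 1 and 2 use the sampling model only through (3). They therefore also cover stratified cohorts, matched case–control sets with one case each, and discrete choice models with probabilities of that form.

*Rough links*

For smooth links with $g''(0)\ne0$, the attainable root mean squared error $\delta^3$ has the same order as the distance from $\log r$ to the nearest log Box–Cox link on $[-\delta,\delta]$. We do not know whether this distance determines the attainable error, up to constants, for all links whose logarithm is merely bi-Lipschitz.

## References

Altmeyer, R. (2022). Polynomial time guarantees for sampling based posterior inference in high-dimensional generalised linear models. arXiv:2208.13296.

Andersen, P. K. & Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10**, 1100–1120.

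Arora, S., Barak, B. & Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *J. ACM* **62**, article 42.

Arora, S., Lund, C., Motwani, R., Sudan, M. & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM* **45**, 501–555.

Auer, P., Herbster, M. & Warmuth, M. K. (1996). Exponentially many local minima for single neurons. *Adv. Neural Inf. Process. Syst.* **8**, 316–322.

Bandeira, A. S., Maillard, A., Nickl, R. & Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Philos. Trans. Roy. Soc. A* **381**, 20220150.

Belloni, A. & Chernozhukov, V. (2009). On the computational complexity of MCMC-based estimators in large samples. *Ann. Statist.* **37**, 2011–2055.

Brémaud, P. (1981). *Point processes and queues: martingale dynamics.* Springer, New York.

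Cox, D. R. (1972). Regression models and life-tables (with discussion). *J. Roy. Statist. Soc. Ser. B* **34**, 187–220.

De Blasi, P. & Hjort, N. L. (2007). Bayesian survival analysis in proportional hazard models with logistic relative risk. *Scand. J. Statist.* **34**, 229–257.

Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *Electron. Colloq. Comput. Complex.*, report TR16-128.

Guerrero, V. M. & Johnson, R. A. (1982). Use of the Box–Cox transformation with binary response models. *Biometrika* **69**, 309–314.

Hjort, N. L. & Pollard, D. (1993). Asymptotics for minimisers of convex processes. Statistical Research Report, University of Oslo.

Kakade, S. M., Kalai, A. T., Kanade, V. & Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *Adv. Neural Inf. Process. Syst.* **24**, 927–935.

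Kolla, A. (2011). Spectral algorithms for unique games. *Comput. Complexity* **20**, 177–206.

Loh, P.-L. & Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* **16**, 559–616.

Manurangsi, P. & Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *Proc. 44th ICALP*, article 78.

Moolgavkar, S. H. & Venzon, D. J. (1987). General relative risk regression models for epidemiologic studies. *Amer. J. Epidemiol.* **126**, 949–961.

Nickl, R. & Wang, S. (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.* **26**, 1031–1112.

Pitt, L. & Valiant, L. G. (1988). Computational limitations on learning from examples. *J. ACM* **35**, 965–984.

Prentice, R. L. & Self, S. G. (1983). Asymptotic distribution theory for Cox-type regression models with general relative risk form. *Ann. Statist.* **11**, 804–813.

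Šíma, J. (2002). Training a single sigmoidal neuron is hard. *Neural Comput.* **14**, 2709–2728.

Valiant, L. G. & Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* **47**, 85–93.

## Appendix: proofs of lemmas 1 and 5

*Proof of lemma 1*

Let the sums run over $k\le n$, with zero terms after the last event. Put $\vartheta=\min\{\eta,1/(2K)\}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the partial products of
$$\exp[\pm\vartheta\{f_{kj_k}(\gamma)-m_k(\gamma)\}-\vartheta^2v_k(\gamma)]$$
form supermartingales for each fixed $\gamma$. By Markov's inequality,
$$\Big|\sum_k(f_{kj_k}-m_k)\Big|\le\vartheta\sum_kv_k+y/\vartheta$$
except with probability $2e^{-y}$.

Apply this at the $(2n^2+1)^p$ points of the grid of spacing $n^{-2}$ in the cube, with $y=\log\{2n(2n^2+1)^p\}\le Cp\log n$. Moving $\gamma$ to the nearest grid point changes each $f_{kj}$ by at most $K/n$. Each of the sums therefore changes by at most a constant depending on $K$. ∎

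*Proof of lemma 5*

Consider a risk set of size $m$, with relative risks $r_i\in[c,1]$. Put $S=\sum_ir_i$, $S_2=\sum_ir_i^2$ and
$$I_j=\int_0^1(1-s)^{\omega-1}\prod_{i\ne j}(1-r_is)\,{\rm d}s .$$
Substitute $s=y/S$. For large $m$ and $y\le m^{1/4}$, expanding the logarithm shows that the integrand is
$$e^{-y}\Big\{1+(1-\omega+r_j)\frac yS-\frac{S_2y^2}{2S^2}+O\Big(\frac{1+y^4}{m^2}\Big)\Big\}.$$
For larger $y$, the product is at most $e^{1-y}$. That range contributes at most $S\omega^{-1}\exp(1-m^{1/4})$ to $SI_j$. Integrating and taking logarithms,
$$\log(r_jI_j)=\log\frac{r_j}{S}+\frac{1-\omega+r_j-S_2/S}{S}+O(m^{-2}).\tag{12}$$

Summed over the events, the first term gives $\ell_n$. The second has Lipschitz constant $C/m$ in $\gamma$ for the maximum norm, so its sum has constant $C/\lambda$. The remainders add up to at most $C\lambda^{-2}n^{-1}$.

It remains to treat $\rho_n$. At a time with $m\ge1$ individuals at risk, the derivative of its inner integral with respect to $r_j$ is $\omega I_j$. This is at most $C/m$, by (12) for large $m$ and by $I_j\le1/\omega$ otherwise. Summing over $j$ shows that $\rho_n$ has Lipschitz constant $CA_0(1)$. ∎
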